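# The price of fairness in symmetric k-submodular maximization under a matroid constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair $k$-submodular maximization requires every label to receive its share of the selected elements. If the objective favors one label, this can cost a factor $k$. We ask what it costs when the objective is *symmetric*, that is, invariant under renaming the labels. For monotone symmetric objectives under a matroid constraint, the worst-case price of equal shares is exactly 2 for every $k\ge2$. Polynomial-time computation alone also costs a factor tending to 2 as $k$ grows. We show that the two losses do not multiply: one can find an exactly fair solution worth $\frac12-\epsilon$ times the optimum *without* fairness. The same holds for non-monotone objectives once the rank is at least $100/\epsilon^2$. These results follow from a rounding theorem that applies to every non-negative $k$-submodular function.

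## 1 Introduction

Let $V$ be a set of $n$ elements, $\mathcal M$ a matroid of rank $r$ on $V$, and $f:(k+1)^V\to\mathbb R_+$ a $k$-submodular function, with $k\ge 2$. The problem FkSM asks for a $k$-set $\mathbf x=(X_1,\dots,X_k)$ of maximum value such that $\bigcup_iX_i\in\mathcal M$ and $l_i\le|X_i|\le u_i$ for all $i$. The paper [FkSM] obtains ratios $1/9.164$ for monotone and $1/25.976$ for non-monotone objectives, while halving the lower bounds.

Such guarantees are relative to the best fair solution. They do not say what is lost by requiring fairness. That loss is measured against
$$\mathrm{OPT}=\max\{f(\mathbf x):\textstyle\bigcup_iX_i\in\mathcal M\}.$$
It can be large: for $f(\mathbf x)=|X_1|$, equal shares retain only $\mathrm{OPT}/k$.

This example relies on a biased objective. The experiments of [FkSM] suggest a different regime. They give all labels the same bounds, and their non-monotone application, Max-$k$-Cut, ignores label names. Call $f$ **symmetric** if permuting $X_1,\dots,X_k$ never changes its value. Examples include $\sum_i\mathrm{cut}(X_i)$, welfare with identical monotone submodular agents, and influence spread with identically diffusing topics. A symmetric function can still have only unbalanced optima, for instance by rewarding agreement. We therefore ask:

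> *If the objective favors no label, how much does fairness cost, and how much of OPT can an efficient fair algorithm keep?*

### 1.1 Our Contributions and Techniques

A $k$-set is **balanced** if its component sizes differ by at most one. For symmetric $f$ we prove the following.

- **The price of fairness.** If $f$ is monotone, some balanced labeling of a basis has value at least $\mathrm{OPT}/2$. This is tight for every $k$. As $r\to\infty$, the guarantee improves to $\frac{k}{2k-1}$, even for non-monotone $f$ when $k\ge3$ (Theorem 1, Proposition 2).
- **An algorithm.** In polynomial time we find a balanced solution of expected value at least $(\frac12-\epsilon-\frac5{\sqrt r})\mathrm{OPT}$, whether or not $f$ is monotone. For monotone $f$ and fixed $\epsilon$, the last term can be removed (Theorem 2, Corollary 1).
- **Optimality.** Beating $\frac12+\frac1{\sqrt{2k}}$ by a constant needs exponentially many queries. This holds even if the optimum is balanced and the output need not be (Theorem 3).

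Table 1: Approximation guarantees, with $\epsilon$ terms omitted.

| Reference | Function | Constraint | Ratio | Benchmark | Fairness |
|---|---|---|---|---|---|
| [Zhu *et al.*, 2024] | monotone | size | $1/3$ | fair optimum | exact |
| [FkSM] | monotone | matroid | $1/9.164$ | fair optimum | $\lfloor l_i/2\rfloor$ |
| [FkSM] | non-monotone | matroid | $1/25.976$ | fair optimum | $\lfloor l_i/2\rfloor$ |
| [Wang *et al.*, 2026] | non-monotone | matroid | $0.48$ | OPT | none |
| Here | symmetric, monotone | matroid | $1/2$ | OPT | exact |
| Here | symmetric, non-monotone | matroid | $1/2-5/\sqrt r$ | OPT | exact |

The earlier results do not assume symmetry. Our rows assume bounds common to all labels, and Proposition 1 treats unequal shares. Our algorithm uses more queries than threshold greedy methods.

**Our techniques.** We choose the elements first, as though their labels were independent and uniform. This makes even a non-monotone objective monotone. We then deal out the labels in round-robin order.

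The difficulty lies in comparing these two labelings. Concentration is of no use when $k$ is comparable to $r$, since a constant fraction of the independent labels would have to change. Instead we show that a label dealt out of turn gains at most what the correct label gained one step earlier. The resulting errors telescope, with no dependence on $k$.

## 2 Related Work

**$k$-submodular maximization.** Without constraints, [Iwata *et al.*, 2016] achieve $\frac k{2k-1}$ for monotone functions and prove hardness beyond $\frac{k+1}{2k}$. Under a matroid, [Sakaue, 2017] achieves $1/2$ for monotone functions. The non-monotone ratio was recently raised to $\sqrt2-1$ [Chen *et al.*, 2026] and then to $0.48$ [Wang *et al.*, 2026]. We use the standard device of transforming an optimum into the output one element at a time [Ward and Živný, 2016; Iwata *et al.*, 2016; Sakaue, 2017].

**Random assignments and symmetry.** Uniformly random labels guarantee only $1/k$ for general $k$-submodular functions with $k\ge3$ [Ward and Živný, 2016]. Symmetry is known to help for set functions [Feige *et al.*, 2011] and for welfare with identical agents [Vondrák, 2008]. Lemma 6 is a $k$-submodular counterpart, in the form of a correlation gap [Agrawal *et al.*, 2010]. Our hardness proof applies the smoothing method of [Vondrák, 2013] to a new instance.

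**Fairness.** The price of fairness was studied for resource allocation by [Bertsimas *et al.*, 2011]. For $k$-submodular functions, [Zhu *et al.*, 2024] examine it experimentally. We know of no earlier worst-case bound for symmetric objectives. In fair matroid submodular maximization [El Halabi *et al.*, 2023; Mahabadi *et al.*, 2026], groups are fixed in advance, so relabeling is unavailable.

## 3 Preliminaries

**Notation.** A $k$-set $\mathbf x$ is a tuple of $k$ disjoint subsets of $V$, and $supp(\mathbf x)$ is their union. We write $\mathbf x(e)=i$ if $e\in X_i$, and $\mathbf x\sqsubseteq\mathbf y$ for componentwise inclusion. The gain from giving label $i$ to an unlabeled element $e$ is $\Delta_{e,i}f(\mathbf x)$. The function is *monotone* if all gains are non-negative. Both $f$ and $\mathcal M$ are given by oracles.

**Common bounds.** Suppose $l_i=l$ and $u_i=u$ for all $i$, and the instance is feasible. Truncate $\mathcal M$ to rank at most $ku$, which removes no fair solution. From then on, $r$ and OPT refer to the truncated matroid. Since $kl\le r\le ku$, every balanced labeling of a basis is fair.

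**Neutral lotteries.** A *neutral lottery* is a random $k$-set $\mathbf o$ with a fixed independent support, in which the label of each supported element is uniform on $[k]$. The labels may be arbitrarily correlated. Let $\nu$ be the maximum of $\mathbb E f(\mathbf o)$ over neutral lotteries. Randomly permuting the labels of an optimum shows that
$$\nu=\mathrm{OPT}\quad\text{for symmetric }f.\tag{1}$$
We prove Theorems 1 and 2 for arbitrary $f$, with benchmark $\nu$.

**Lemma 1** ([Ward and Živný, 2016]). *A function is $k$-submodular if and only if it satisfies both of the following.*

- *Orthant submodularity: $\Delta_{e,i}f(\mathbf x)\ge\Delta_{e,i}f(\mathbf y)$ for $\mathbf x\sqsubseteq\mathbf y$ and $e\notin supp(\mathbf y)$.*
- *Pairwise monotonicity: $\Delta_{e,i}f(\mathbf x)+\Delta_{e,j}f(\mathbf x)\ge0$ for $i\ne j$ and $e\notin supp(\mathbf x)$.*

Thus the gains of any two or more distinct labels have a non-negative sum. In particular, adding an element with an independent uniform label never decreases the expected value. Hence $\nu$ is attained by a lottery supported on a basis.

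**Lemma 2** ([Brualdi, 1969]). *For bases $S$ and $O$, there is a bijection $\varphi:S\to O$ fixing $S\cap O$ such that $S-s+\varphi(s)$ is a basis for every $s\in S$.*

**Lemma 3** ([Feige *et al.*, 2011]). *Let $g$ be submodular, and let $R\subseteq A$ contain each element of $A$ with probability $p$, not necessarily independently. Then $\mathbb E g(R)\ge p\,g(A)+(1-p)g(\emptyset)$.*

## 4 Balanced labelings of a fixed basis

Fix a basis $U$. Let $e_1,\dots,e_r$ be a uniformly random ordering of $U$, and let $\sigma$ be an independent uniformly random permutation of $[k]$. Let $\lambda(t)\in[k]$ be congruent to $t$ modulo $k$. The **round-robin labeling** gives $e_t$ the label $\sigma(\lambda(t))$. It is always balanced.

For $A\subseteq V$, let $h(A)$ be the expected value of $f$ when the elements of $A$ receive independent uniform labels.

**Theoretical Analysis.** We interpolate between these two labelings. For $j+p\le r$, let $\mathbf x_{j,p}$ give round-robin labels to the first $j$ elements and independent uniform labels to the last $p$. Put $G(j,p)=\mathbb Ef(\mathbf x_{j,p})$. Then $G(r,0)$ is the round-robin value and $G(0,r)=h(U)$. Conditioned on its support, $\mathbf x_{j,p}$ is neutral, so $0\le G\le\nu$.

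For $j+p<r$, define
$$d_i(j,p)=\mathbb E\,\Delta_{e_{j+1},\sigma(i)}f(\mathbf x_{j,p}),\qquad a(j,p)=d_{\lambda(j+1)}(j,p).$$
The unlabeled elements are exchangeable, so
$$G(j+1,p)-G(j,p)=a(j,p),\qquad G(j,p+1)-G(j,p)=\frac1k\sum_i d_i(j,p).\tag{2}$$

The next lemma bounds the gain of a label dealt out of turn.

**Lemma 4.** *Let $j+p<r$.*

*(a) If $i>(j\bmod k)$, then $d_i(j,p)=a(j,p)$.*

*(b) If $j\ge1$, then $d_i(j,p)\le a(j-1,p)$ for every $i$.*

*(c) If $j\ge1$, then $|a(j,p)|\le a(j-1,p)$.*

*(d) If $p\ge1$, then $a(0,p)\le a(0,p-1)$.*

*Proof.* For a count vector $\mathbf n$, give label $\sigma(i')$ to $n_{i'}$ random elements of $U$ for each $i'$. Give independent uniform labels to $p$ further random elements. Let $D(\mathbf n,i,p)$ be the expected gain of giving label $\sigma(i)$ to one more random element.

By orthant submodularity, $D$ is non-increasing in $\mathbf n$ and in $p$. This gives (d). Since $\sigma$ is uniform, $D(\mathbf n,i,p)=D(\mathbf n,i',p)$ whenever $n_i=n_{i'}$.

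Let $\mathbf n^j$ count the labels among $\lambda(1),\dots,\lambda(j)$, so that $d_i(j,p)=D(\mathbf n^j,i,p)$. All labels $i>(j\bmod k)$ have the same count as $\lambda(j+1)$. This gives (a).

For (b), label $i$ has the same count as $\lambda(j)$ either in $\mathbf n^j$ or in $\mathbf n^{j-1}$. In the first case,
$$d_i(j,p)=D(\mathbf n^j,\lambda(j),p)\le D(\mathbf n^{j-1},\lambda(j),p)=a(j-1,p).$$
In the second case, $d_i(j,p)\le D(\mathbf n^{j-1},i,p)=a(j-1,p)$.

Finally, pairwise monotonicity gives $-a(j,p)\le d_i(j,p)$ for any $i\ne\lambda(j+1)$. Together with (b), this proves (c). □

We can now compare round-robin and independent labels, uniformly in $k$ and without monotonicity.

**Lemma 5.** $G(r,0)\ge h(U)-5\nu/\sqrt r$.

*Proof.* The claim is trivial for $r\le25$, so assume $r>25$. By Lemma 4(c), $a(j,p)$ is non-increasing in $j$, and it is non-negative when $j+p\le r-2$. By Lemma 4(a) and (2), $a(0,p)=G(0,p+1)-G(0,p)$. Using Lemma 4(d) in the second line, we get
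$$(j+1)\,a(j,p)\le G(j+1,p)-G(0,p)\le\nu,\tag{3}$$
$$(p+1)\,a(j,p)\le(p+1)\,a(0,p)\le G(0,p+1)-G(0,0)\le\nu.$$
Adding these gives $a(j,p)\le2\nu/(j+p+2)$. Therefore
$$W_s:=\sum_{j+p=s-1}a(j,p)\in[0,2\nu]\qquad\text{for }s\le r-1.$$

Next, write
$$G(0,s)-G(s,0)=\sum_{j+p=s-1}\big(G(j,p+1)-G(j+1,p)\big).$$
The term $j=0$ vanishes. By (2) and Lemma 4(b), every other term is at most $a(j-1,p)-a(j,p)$. Hence
$$G(0,s)-G(s,0)\le W_{s-1}-W_s+G(0,s)-G(0,s-1).$$
Let $L=\lceil\sqrt r\rceil$ and sum over $s=r-L,\dots,r-1$. The right side telescopes to at most $3\nu$. So some $s$ in this range satisfies $G(s,0)\ge G(0,s)-3\nu/L$.

It remains to pass from $s$ to $r$. The sequence $G(0,\cdot)$ is concave and non-negative, so $G(0,s)\ge G(0,r)-L\nu/r$. Among the increments of $G(\cdot,0)$, only the last can be negative. By Lemma 4(c) and (3), it is at least $-\nu/(r-1)$. Altogether,
$$G(r,0)\ge h(U)-\Big(\frac3L+\frac Lr+\frac1{r-1}\Big)\nu\ge h(U)-\frac{5\nu}{\sqrt r}.\qquad\square$$

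Set $\rho=\frac k{2k-1}$ if $k\ge3$ or $f$ is monotone, and $\rho=\frac12$ otherwise.

**Lemma 6.** *Every neutral lottery $\mathbf o$ with support $U$ satisfies $h(U)\ge\rho\,\mathbb Ef(\mathbf o)$.*

*Proof.* Replace the labels of $\mathbf o$ by independent uniform labels, one at a time in a fixed order. Consider the step for $e$, and let $A$ be the set of elements already relabeled. Let $g_i$ be the gain of label $i$ at $e$, given the current labels of all other elements. Put $i^*=\mathbf o(e)$. Averaged over the new label, the loss is
$$g_{i^*}-\frac1k\sum_ig_i=\Big(1-\frac1k\Big)g_{i^*}-\frac1k\sum_{i\ne i^*}g_i.$$
The sum on the left is always non-negative. The sum on the right is non-negative if $k\ge3$ or $f$ is monotone. In every case, the loss is at most $(\rho^{-1}-1)g_{i^*}$.

Erasing all labels outside $A$ can only increase $g_{i^*}$. Moreover, $i^*$ is uniform and independent of the new labels on $A$. Hence $\mathbb Eg_{i^*}\le h(A+e)-h(A)$. Summing over the steps gives $\mathbb Ef(\mathbf o)-h(U)\le(\rho^{-1}-1)h(U)$. □

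**Theorem 1.** *For every non-negative $k$-submodular $f$, there is a basis whose round-robin labeling has expected value*

*(i) at least $\nu/2$, if $f$ is monotone;*

*(ii) at least $(\rho-5/\sqrt r)\,\nu$, in all cases.*

*Proof.* Let $\mathbf o$ be a neutral lottery of value $\nu$, supported on a basis $U$. Part (ii) follows from Lemmas 5 and 6.

For (i), draw $\mathbf o$ independently of the ordering and of $\sigma$. Replace its labels by round-robin labels in the order $e_1,\dots,e_r$. Consider the step for $e=e_{j+1}$. If its label does not change, nothing is lost. Otherwise, monotonicity and orthant submodularity bound the loss by $\Delta_{e,\mathbf o(e)}f(\mathbf x_{j,0})$.

Given the ordering and $\sigma$, the label $\mathbf o(e)$ is uniform. Put $j'=j\bmod k$ and $a_j=a(j,0)\ge0$. By Lemma 4(a,b), the expected loss is at most
$$\frac1k\sum_{i\ne\lambda(j+1)}d_i(j,0)\le\frac{k-1-j'}k\,a_j+\frac{j'}k\,a_{j-1},$$
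where the last term is absent when $j'=0$. After summing over all steps, the coefficient of $a_j$ is at most
$$\frac{k-1-j'}{k}+\frac{(j+1)\bmod k}{k}\le1.$$
Thus $\nu-G(r,0)\le\sum_ja_j\le G(r,0)$. □

## 5 Algorithm for the symmetric FkSM problem

Applying Theorem 1 to the support of an approximate solution would multiply two losses. Algorithm 1 avoids this. It selects a basis greedily for $h$, and we compare that basis directly with $\nu$.

**Algorithm 1: SelectThenDeal**

**Input:** $V,k,f,\mathcal M$, and $\epsilon\in(0,1)$

1. Set $S_0\leftarrow\emptyset$ and $m\leftarrow\lceil2r^2\epsilon^{-2}\ln(2nr/\epsilon)\rceil$.
2. For $t=1,\dots,r$:
   - For each $e\notin S_{t-1}$ with $S_{t-1}+e\in\mathcal M$, average $\frac1k\sum_i\Delta_{e,i}f(\mathbf z)$ over $m$ independent uniform labelings $\mathbf z$ of $S_{t-1}$.
   - Let $s_t$ have the largest average, and set $S_t\leftarrow S_{t-1}+s_t$.
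3. Return a round-robin labeling of $S_r$, using a fresh random ordering and permutation.

**Theorem 2.** *For every non-negative $k$-submodular $f$, Algorithm 1 returns a balanced labeling of a basis, with expected value at least $(\frac12-\epsilon-\frac5{\sqrt r})\nu$. It makes $O(nkr^3\epsilon^{-2}\log(n/\epsilon))$ value queries.*

*Proof.* Feasibility and the query count are immediate.

Each sample for $e$ has mean $h(S_{t-1}+e)-h(S_{t-1})$. By Lemma 1, it lies in $[0,h(\{e\})]\subseteq[0,\nu]$. By Hoeffding's inequality and a union bound, with probability at least $1-\epsilon$ all averages are within $\epsilon\nu/(2r)$ of their means. Fix such a run.

Let $\mathbf o$ be a neutral lottery of value $\nu$ on a basis $O$. Apply Lemma 2 to $S_r$ and $O$, and put $o_t=\varphi(s_t)$. Either $o_t=s_t$ or $o_t\notin S_r$. In both cases, $o_t$ was a candidate in iteration $t$.

Let $\mathbf y_t$ give independent uniform labels to $S_t$ and the labels of $\mathbf o$ to $o_{t+1},\dots,o_r$. These two sets of elements are disjoint. We pass from $\mathbf y_{t-1}$ to $\mathbf y_t$ by deleting $o_t$ and then adding $s_t$. The addition has non-negative expected gain. By orthant submodularity and neutrality, the deletion loses in expectation at most
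$$h(S_{t-1}+o_t)-h(S_{t-1})\le h(S_t)-h(S_{t-1})+\epsilon\nu/r.$$
Summing over $t$ gives $\nu-h(S_r)\le h(S_r)+\epsilon\nu$.

Averaging over all runs, $\mathbb E\,h(S_r)\ge(1-\epsilon)^2\nu/2\ge(\frac12-\epsilon)\nu$. Lemma 5 with $U=S_r$ completes the proof. □

**Corollary 1.** *Fix $\epsilon>0$. For symmetric $f$ and common bounds, there is an algorithm polynomial in $n$ and $k$ that returns an exactly fair solution. Its expected value is at least $\frac12-\epsilon$ times the fair optimum. If $f$ is monotone or $r\ge100/\epsilon^2$, it is at least $(\frac12-\epsilon)\mathrm{OPT}$.*

*Proof.* If $r\ge100/\epsilon^2$, apply Theorem 2 with $\epsilon/2$ and use (1). Otherwise, enumerate the at most $(nk+1)^r$ candidates and return the best fair one. For monotone $f$, Theorem 1(i) shows that it has value at least $\mathrm{OPT}/2$. □

**Unequal shares.** Suppose $r=qk$ for an integer $q$, and label $i$ must receive exactly $b_i$ elements, where $\sum_ib_i=r$. Put $\tau=\frac1r\sum_i\min\{b_i,q\}$ and $b^*=\max_ib_i$.

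**Proposition 1.** *Let $f$ be symmetric, and let $\mathbf x$ be a balanced labeling of a basis. In polynomial time, one can relabel it to have sizes $b_1,\dots,b_k$ and expected value at least*

- *$\tau f(\mathbf x)$, if $f$ is monotone;*
- *$\min\{\tau,1-2b^*/r\}\,f(\mathbf x)$, if $b^*\le r/2$.*

*Proof.* Permute the labels uniformly at random, and keep $\min\{b_i,q\}$ random elements of label $i$. Each element is kept with probability $\tau$. By symmetry, the result has the same value as the restriction of $\mathbf x$ to the kept elements. By Lemma 3, its expected value is at least $\tau f(\mathbf x)$. For monotone $f$, fill the remaining places arbitrarily.

For the second claim, subsample uniformly down to $\min\{\tau r,r-2b^*\}$ elements, obtaining $\mathbf y$. Lemma 3 gives the stated bound for $\mathbb Ef(\mathbf y)$.

List the missing labels, with multiplicity, in sorted order. The list has length at least $2b^*$, and no label occurs more than $b^*$ times. A cyclic shift by $b^*$ therefore changes every entry. The list and its shift define two completions $\mathbf z,\mathbf z'$ of $\mathbf y$ that disagree on every new element. By $k$-submodularity, $f(\mathbf z)+f(\mathbf z')\ge2f(\mathbf y)$. Return the better one. □

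For $f(\mathbf x)=\sum_i\min\{|X_i|,q\}$, these shares retain exactly $\tau\,\mathrm{OPT}$. Their worst-case price over monotone symmetric objectives therefore lies between $1/\tau$ and $2/\tau$.

## 6 Tightness

Throughout this section $\mathcal M=2^V$, so $r=n$. Proofs are in the Appendix.

**Proposition 2.** *Let $k$ divide $r$. There are symmetric functions on which every balanced labeling of $V$ has the following ratio to OPT.*

*(a) For every $k$, with $f$ monotone: $\frac12+\frac{r/k-1}{2(r-1)}$.*

*(b) For $k=2$, with $f$ non-monotone: $\frac{r-2}{2(r-1)}$.*

*(c) For $k=2$ with $f$ monotone, and for $k=3$: a ratio tending to $\frac k{2k-1}$ as $r\to\infty$.*

Part (a) with $r=k$ shows that Theorem 1(i) is tight. Part (b) shows that some rank-dependent loss is unavoidable without monotonicity. Parts (b) and (c) show that $\rho$ is the exact large-rank constant for $k=2$, and for non-monotone objectives with $k=3$. In the remaining cases, that constant lies between $\frac k{2k-1}$ and $\frac{k+1}{2k}$.

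**Theorem 3.** *For every $k\ge2$ and $\epsilon>0$, there is $\gamma>0$ with the following property for all large multiples $n$ of $k$. For every randomized algorithm making at most $e^{\gamma n}$ queries, there is a monotone symmetric $k$-submodular function with a balanced optimum on which the algorithm's expected value is at most*
$$\Big(\frac12+\frac1{\sqrt{2k}}+\epsilon\Big)\mathrm{OPT}.$$
*The algorithm may output any $k$-set.*

When $k$ is part of the input, the constant $\frac12$ in Corollary 1 is therefore optimal against either benchmark.

## 7 Conclusions

For monotone symmetric objectives, equal shares cost a factor 2 in the worst case. An efficient algorithm already pays this factor for large $k$, and it can be made exactly fair without paying again. The same holds for non-monotone objectives of large rank.

Two questions remain open. One is the exact large-rank price for $k\ge4$, and for monotone objectives with $k=3$. The other is the best polynomial-time ratio for each fixed $k$.

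## Appendix

### A Omitted Proofs

**Proof of Proposition 2.** (a) Give each unordered pair of elements the score 0 if both are unlabeled, 2 if they share a label, and 1 otherwise. Let $f$ be the total score. The first label placed on a pair gains 1, and the second gains 0 or 1. So $f$ is monotone and $k$-submodular.

A constant labeling scores 2 on every pair. In a balanced labeling, the fraction of pairs sharing a label is $(r/k-1)/(r-1)$. This gives the ratio.

(b) For $k=2$, change the score of two different labels to 0. The second label on a pair now gains $1$ or $-1$, so Lemma 1 still applies. The ratio is $(r/2-1)/(r-1)$.

(c) Put $c=1-1/k$, $w(s)=(1-s)^c$ and $H(s)=\int_0^sw$. Let $v_1,\dots,v_k$ be unit vectors with pairwise inner products $-1/(k-1)$, so their sum is zero. For $y\ge0$ with $t=\sum_iy_i\le1$, define
$$d=\Big\|\sum_iy_iv_i\Big\|,\qquad s=t-d\in[0,1],\qquad F(y)=H(s)+d\,w(s)\ge0.$$
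Where $d>0$, let $\theta_i=\partial_id\in[-1,1]$. Then $\sum_i\theta_i=0$ and $d\,\partial_j\theta_i=\langle v_i,v_j\rangle-\theta_i\theta_j$. Differentiating gives
$$\partial_iF=w+dw'(1-\theta_i)=(1-s)^{c-1}\big(1-t+d(1-c+c\theta_i)\big),$$
$$\partial_i\partial_jF=w'\,(1-\langle v_i,v_j\rangle)+dw''(1-\theta_i)(1-\theta_j)\le0.$$
Since $|dw'(s)|\le cd^{\,c}$, the gradient extends continuously to $d=0$. A coordinate line meets $d=0$ at most once, so each partial derivative is non-increasing in every coordinate.

For $k=2$, we have $1-c+c\theta_i\ge0$, so $F$ is monotone. For $k=3$ and distinct $i,j,l$, the two corresponding terms sum to $\frac23(1-\theta_l)\ge0$. Hence $\partial_iF+\partial_jF\ge0$.

Define $f(\mathbf x)=F(y)$ with $y_i=|X_i|/(r+1)$. It is symmetric and orthant submodular. If $e$ is unlabeled and $i\ne j$, then $y+(\mathbf 1_i+\mathbf 1_j)/(r+1)$ is still in the domain, and
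$$\Delta_{e,i}f(\mathbf x)+\Delta_{e,j}f(\mathbf x)\ge F\Big(y+\frac{\mathbf 1_i+\mathbf 1_j}{r+1}\Big)-F(y)\ge0.$$
So $f$ is $k$-submodular. Finally, $F\le s+d\le1$, $F(\mathbf 1_1)=1$ and $F(\frac1k,\dots,\frac1k)=H(1)=\frac k{2k-1}$. Letting $r\to\infty$ proves the claim. □

**Proof of Theorem 3.** *A continuous instance.* Consider non-negative $k\times k$ matrices $A$ with row sums $t_j\le1$. Fix a smooth, concave, non-decreasing function $\beta\le2$ with $\beta(s)=s$ on $[0,1]$. Define
$$F(A)=\frac1k\sum_j\Big(t_j-\frac{t_j^2}2\Big)+\frac1{2k}\sum_i\beta\Big(\sum_jA_{ji}^2\Big).$$
Its first partial derivatives are non-negative. With $\beta'$ and $\beta''$ evaluated at column $i$,
$$k\,\partial_{ji}\partial_{j'i'}F=-[j=j']+[j=j'][i=i']\,\beta'+2[i=i']\,\beta''A_{ji}A_{j'i}\le0.$$
Also $F\le1$, with equality at the identity matrix $I$.

Let $\bar A$ be obtained by replacing every row with the average row $y$. Since $\beta(s)\le\min\{s,2\}\le\sqrt{2s}$,
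$$F(\bar A)\le\frac12+\frac1{2k}\sum_i\sqrt{2k}\,y_i\le\frac12+\frac1{\sqrt{2k}}.\tag{4}$$

*Smoothing.* Let $d=\|A-\bar A\|$ be the Frobenius distance, and let $E(A)=F(\bar A)-F(A)$. Since $F$ is invariant under row permutations, both $E$ and $\nabla E$ vanish at $\bar A$. Thus $E=O(d^2)$ and $\nabla E=O(d)$, with constants depending only on $k$ and $\beta$.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. For large $\Lambda$, put $\chi(d)=\chi_0(\Lambda^{-1}\ln(1/d))$ and $\chi(0)=1$. Then $|d\chi'|+|d^2\chi''|=O(1/\Lambda)$. With $t=\frac1k\sum_jt_j$, define
$$\hat F(A)=F(A)+\chi(d)E(A)+\frac\epsilon2\Big(2t-\frac{t^2}2\Big).$$

We have $\|\nabla d\|\le1$ and $\|\nabla^2d\|\le1/d$. So, up to an error $O(1/\Lambda)$, each first or second partial derivative of $F+\chi E$ is a convex combination of those of $F(A)$ and $F(\bar A)$. Both of these functions have non-negative first and non-positive second partials.

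The last term of $\hat F$ has first partials at least $\epsilon/(2k)$ and second partials equal to $-\epsilon/(2k^2)$. For large $\Lambda$ it absorbs the errors. Hence $\hat F$ has non-negative first and non-positive second partials. It is non-negative and invariant under column permutations. Since $d(I)=\sqrt{k-1}\ge1$, it attains its maximum $1+3\epsilon/4$ at $I$.

*Hiding the optimum.* Partition $V$ uniformly at random into equal parts $V_1,\dots,V_k$. Set
$$f(\mathbf x)=\hat F(A),\qquad A_{ji}=|X_i\cap V_j|/|V_j|.$$
This function is symmetric, monotone and $k$-submodular. The balanced $k$-set $(V_1,\dots,V_k)$ is optimal, and $\mathrm{OPT}\ge1$.

Whenever $d\le e^{-\Lambda}$, the value $f(\mathbf x)$ equals
$$f_0(\mathbf x):=F(\bar A)+\frac\epsilon2\Big(2t-\frac{t^2}2\Big).$$
This depends only on the sizes $|X_i|$, and not on the partition. By (4), it is at most $\frac12+\frac1{\sqrt{2k}}+\frac{3\epsilon}4$. For a fixed $\mathbf x$, Hoeffding's inequality for sampling without replacement gives $\Pr[d>e^{-\Lambda}]\le e^{-2\gamma n}$, for some $\gamma>0$ and all large $n$.

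Fix the algorithm's coins and run it on $f_0$. By a union bound, with probability $1-o(1)$ the functions $f$ and $f_0$ agree on all its queries and on its output. In that event, the run on $f$ is identical. Averaging over the coins and the partition yields a partition on which the stated bound holds. □
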